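# Complete Learning of Causal Graphs from Hard Interventions: Characterization and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments reveal causal relations that observation leaves open, but with latent confounders they usually determine only an equivalence class of graphs. Zhou, Elahi and Kocaoglu proposed a characterization of this class under hard interventions and a learning algorithm, and asked whether further orientation rules could make the algorithm complete. We show that the answer depends on the design of the experiments. First, we give a four-variable counterexample to their characterization and prove a corrected one for every family of targets. Next, we determine exactly the families for which the class is described by ordinary Markov equivalence of a single node-split graph. For these families we give a sound and complete algorithm with a polynomial-time orientation phase. Finally, we prove that deciding whether an edge mark is identifiable is coNP-complete for every fixed family in which no target contains all the others. Two single-variable experiments already suffice. This yields a dichotomy for all convex families of targets.

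## 1 Introduction

Causal discovery aims to recover the structure of a system from data. Several graphs usually explain the same data, so the object to be learned is an equivalence class. A learning algorithm is *sound* if every feature it reports is shared by the class, and *complete* if it reports every shared edge mark. For observational data with latent confounders, the FCI algorithm has both properties [2, 3].

Hard interventions make the problem more delicate. Each experiment removes edges and so has its own graph, yet all these graphs must come from one system. Zhou, Elahi and Kocaoglu [1] defined $\mathcal I$-Markov equivalence for a family $\mathcal I$ of hard intervention targets. Their main theorem characterizes it by one *twin augmented MAG* for each pair of targets. They also show that their learning algorithm is incomplete, and they list completeness and the lack of a single representing graph as open issues.

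Three designs illustrate what we find. With targets $\{\emptyset,\{x\}\}$, one graph represents the class and all identifiable marks can be oriented in polynomial time. With $\{\emptyset,\{x\},\{y\}\}$, recognizing an identifiable mark is coNP-complete. After the joint experiment $\{x,y\}$ is added, the problem is polynomial again. Our contributions are the following.

- We show that the condition in the main theorem of [1] is not necessary, and we give a necessary and sufficient one (Theorem 4.4).
- We prove that a single node-split graph characterizes the class exactly when the family is *top-closed* (Theorem 5.3).
- We give sound and complete learning procedures. Orientation takes polynomial time for top-closed families, and polynomially many NP queries in general (Theorem 6.2).
- We prove coNP-completeness for every family without a greatest target (Theorem 6.3). Unless P = NP, no polynomial-time orientation rules can complete the algorithm of [1].

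**Outline of the paper:** Section 2 gives the background and Section 3 the testable constraints. Section 4 characterizes the equivalence class, and Section 5 represents it by one graph. Section 6 treats learning and its complexity. Proofs are in Appendix A and limitations in Appendix B.

## 2 Background and Related Works

**Causal graphs:** A causal graph is an acyclic directed mixed graph (ADMG) on the observed variables $V$. A bidirected edge joins two *spouses* and stands for a latent common cause. A pair may carry both a directed and a bidirected edge. There is no selection bias.

An inner occurrence of a vertex on a walk is a *collider* if both incident edges have arrowheads there. A walk is *$W$-open* if its colliders are in $W$ and its other inner occurrences are not. Distinct vertices $x,y\notin W$ are m-separated by $W$, written $x\perp y\mid W$, exactly when no $W$-open walk joins them [8]. Two graphs are *Markov equivalent* if they have the same separations.

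A *root* is a vertex with no arrowhead at it. Adding roots to a separator gives a separator. A root is connected to $y$ given $\emptyset$ exactly when it is an ancestor of $y$.

**Ancestral graphs:** A maximal ancestral graph (MAG) is an ADMG in which no vertex is an ancestor of one of its spouses and every nonadjacent pair is separable. An *inducing path* is a path whose inner vertices are all colliders and ancestors of an end. A path $q_0,\dots,q_m,u,v$ with $m\ge1$ *discriminates* $u$ if $q_0,v$ are nonadjacent and $q_1,\dots,q_m$ are colliders and parents of $v$.

**Fact 2.1** ([9, 10]).

(a) Every ADMG $G$ has a Markov equivalent MAG, $\mathrm{MAG}(G)$, with the same ancestor relation. Two vertices are inseparable exactly when an inducing path joins them. Otherwise they are separated by the set of their other ancestors.

(b) Two MAGs are Markov equivalent exactly when they have the same skeleton and unshielded colliders, and agree on the collider status of each vertex discriminated by the same path in both. Constructing MAGs and testing equivalence take polynomial time.

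(c) In a MAG, consider the middle vertex of an unshielded triple or the vertex discriminated by a path. It lies in no separator of the two ends if it is a collider, and in every separator otherwise.

These facts give the **common separator test**: two ADMGs are Markov equivalent if they have the same inseparable pairs and every other pair has a set that separates it in both.

The partial ancestral graph (PAG) of a Markov equivalence class of MAGs shows the marks shared by all *members* of the class, and has circles elsewhere.

**Fact 2.2** ([3, 11]; see also [12]).

(a) The FCI rules compute the PAG in polynomial time from the skeleton and one separator for each nonadjacent pair.

(b) The edges with two circles form a chordal graph. Orienting that graph acyclically without unshielded colliders, and turning all other circles into tails, gives a member.

(c) A vertex $u$ is an ancestor of $v$ in some member, written $u\rightsquigarrow v$, exactly when the PAG has a path from $u$ to $v$ with no arrowhead pointing back toward $u$. In particular, $\rightsquigarrow$ is transitive.

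**Related works:** Without latent variables, interventional classes have an efficiently computable essential graph [4]. Soft interventions with latent variables are characterized in [5, 6], and a complete exhaustive method for known soft targets appears in [7]. For hard interventions, [13, 14] combine the independences of several experiments through satisfiability solvers, and [15] learns local structure under unknown targets. The closest work is [1], whose notion of equivalence we adopt.

Complete orientation of a PAG is polynomial under local background knowledge [16]. Wang and Zhou [17] recently proved, by a reduction from hypergraph coloring, that it is NP-hard under general background knowledge. Our lower bound uses no background knowledge and holds for fixed experimental designs.

We borrow $F$ nodes from [1, 5], requisite nodes from Bayes-ball [20], and edge transformations from [21, 22]. Node splitting comes from single-world intervention graphs [18]. It is used in [19] to study what can be learned when every variable can be probed.

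**Notations:** Lower case letters denote vertices and upper case letters sets. We write $W-x$ for $W\setminus\{x\}$, and $\mathrm{Pa}$, $\mathrm{An}$ for parents and ancestors. Each vertex is its own ancestor. The family $\mathcal I$ is nonempty, and $T=\bigcup_{I\in\mathcal I}I$. The graph $D_I$ is $D$ without the edges that have an arrowhead in $I$. The graph $D-I$ is $D$ with the vertices of $I$ deleted.

## 3 Constraints Within and Across Experiments

In the experiment with target $I$, the variables of $I$ are randomized independently, and we observe the joint distribution $P_I$ of the real-valued variables $V$. Let $D_{I,J}$ be $D_I$ with a new root $F$ pointing to every vertex of $J\setminus I$.

**Definition 3.1** (Statements). Let $I\ne J$ be targets, $y\notin I\cup J$, and $I\cap J\subseteq W\subseteq V-y$. The *invariance* $\mathrm{Inv}_{IJ}(y\mid W)$ holds in $D$ if
$$F\perp y\mid W\cup I\ \text{ in }D_{I,J}\qquad\text{and}\qquad F\perp y\mid W\cup J\ \text{ in }D_{J,I}.$$
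The *statements* of $D$ are its invariances and the separations of the graphs $D_I$, $I\in\mathcal I$.

**Definition 3.2** ($\mathcal I$-Markov equivalence). A tuple of densities $(P_I)_{I\in\mathcal I}$ is *$\mathcal I$-Markov* to $D$ if

1. each separation of $D_I$ is a conditional independence of $P_I$, and
2. $P_I(Y\mid W)=P_J(Y\mid W)$ whenever $\mathrm{Inv}_{IJ}(y\mid W)$ holds for all $y\in Y$.

We write $D\sim_{\mathcal I}D'$ if the same tuples are $\mathcal I$-Markov to both graphs.

This is the $F$-node form of the definition in [1, Definition 4.1 and Proposition 4.4]. Requiring $W\supseteq I\cap J$ loses no separation, and it avoids assuming that shared targets are randomized identically.

**Proposition 3.3.** $D\sim_{\mathcal I}D'$ if and only if $D$ and $D'$ have the same statements. In particular, it suffices that $D_{I,J}$ and $D'_{I,J}$ be Markov equivalent for all $I,J\in\mathcal I$.

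## 4 $\mathcal I$-Markov Equivalence Class

The twin augmented MAG of [1] starts from disjoint copies of $D_I$ and $D_J$, with a root $F$ pointing to both copies of $I\triangle J$. One takes the MAG and joins $F$ to both copies of a variable whenever it is adjacent to one of them. Theorem 4.7 of [1] asserts that $D\sim_{\mathcal I}D'$ exactly when all corresponding twin augmented MAGs satisfy the conditions of Fact 2.1(b).

However, an invariance needs *one* set $W$ that works in both copies. Each copy can have a separator although no common one exists.

**Example 4.1.** Let $I=\{a\}$, $J=\{b\}$ and $\mathcal I=\{I,J\}$. Let $D$ have the edges
$$u\to a\to y\leftarrow b,\qquad y\leftrightarrow u\leftrightarrow b,$$
and let $D'$ be $D$ with $a\leftrightarrow y$ added. The two graphs have the same statements:

- We have $D_I=D'_I$. In both $D_J$ and $D'_J$ the only nonadjacent pairs are $\{b,u\}$ and $\{b,a\}$, and $\emptyset$ separates them.
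- In both graphs $\mathrm{Inv}_{IJ}(u\mid W)$ holds exactly for $W=\emptyset$. Conditioning on $a$ or $y$ activates $F\to a\leftarrow u$, and conditioning on $b$ activates $F\to b\leftrightarrow u$.
- In neither graph does $\mathrm{Inv}_{IJ}(y\mid W)$ ever hold. It would need $a,b\in W$. Then $F\to a\leftarrow u\leftrightarrow y$ in $D_{J,I}$ forces $u\in W$, while $F\to b\leftrightarrow u\leftrightarrow y$ in $D_{I,J}$ forces $u\notin W$.

So $D\sim_{\mathcal I}D'$. For $D$, the vertex $F$ is separated from $y$ by $\{a,b\}$ in the copy of $D_I$ and by $\{a,b,u\}$ in the copy of $D_J$. For $D'$, the path $F\to a\leftrightarrow y$ is inducing. The twin augmented MAGs therefore have different skeletons, contrary to [1, Theorem 4.7].

The step that fails in [1] is the lemma that the union of two minimal separators is a common separator. We repair the theorem by choosing the children of $F$ differently.

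**Definition 4.2** (Closed augmented graph). Let $N_{IJ}(D)$ consist of $I\triangle J$ and all $y\notin I\cup J$ for which no invariance $\mathrm{Inv}_{IJ}(y\mid W)$ holds. The *closed augmented graph* $G_I(D)$ is $D_I$ together with a root $F_{IJ}$, for each target $J\neq I$, that points to every vertex of $N_{IJ}(D)$.

**Proposition 4.3.** Let $y\notin I\cup J$. Start from $B=\{y\}$, and repeatedly add a spouse of a vertex of $B$ that is an ancestor of $B$ in $D-I$ or in $D-J$. Stop when $B$ meets $I\cup J$ or nothing can be added. Then $y\in N_{IJ}(D)$ if and only if the final set meets $I\cup J$.

In Example 4.1 this process adds $u$ using $D-J$, and then $b$ using $D-I$. An inducing path inside one copy cannot express this alternation.

**Theorem 4.4.** For every family $\mathcal I$, we have $D\sim_{\mathcal I}D'$ if and only if $G_I(D)$ and $G_I(D')$ are Markov equivalent for every $I\in\mathcal I$. This can be tested in time polynomial in $|V|$ and $|\mathcal I|$.

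## 5 The Split Graph

We now replace the tuple of graphs by one graph. Call $S\subseteq T$ *free* if some target is disjoint from $S$, and call $x\in T$ free if $\{x\}$ is.

**Definition 5.1** (Top-closed family). The family $\mathcal I$ is *top-closed* if $T\setminus S\in\mathcal I$ for every free $S$ with $|S|\le2$.

Examples are $\{\emptyset,\{x\}\}$, the full factorial design $2^T$, and the leave-one-out design $\{T\}\cup\{T-x:x\in T\}$. The variables outside $T$ are unrestricted in number and structure.

**Definition 5.2** (Split graph). The graph $\mathrm{Split}(D)$ has vertex set $V\cup T^*$, where $T^*=\{x^*:x\in T\}$. It is obtained from $D$ in three steps.

1. Delete all edges with an arrowhead at a non-free vertex of $T$.
2. Add $x\leftrightarrow y$ whenever $x,y\in T$ are free but $\{x,y\}$ is not.
3. Replace every edge $x\to v$ with $x\in T$ by $x^*\to v$.

The first two steps only normalize edges that are absent from every $D_I$. In the split graph, the vertices of $T^*$ are roots and those of $T$ have no children. For instance, with targets $\{\emptyset,\{z\}\}$ the graph $x\to z\to y$, $z\leftrightarrow y$ becomes $x\to z\leftrightarrow y\leftarrow z^*$.

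**Theorem 5.3.**

(a) If $\mathrm{Split}(D)$ and $\mathrm{Split}(D')$ are Markov equivalent, then $D\sim_{\mathcal I}D'$.

(b) If $\mathcal I$ is top-closed, the converse holds.

(c) If $\mathcal I$ is not top-closed, the converse fails for some graphs with at most two variables outside $T$.

**Corollary 5.4.** A family with union $T$ has the same equivalence classes as $2^T$, on every $V\supseteq T$, exactly when it contains the $1+|T|+\binom{|T|}2$ sets $T\setminus S$ with $S\subseteq T$ and $|S|\le2$.

Part (b) rests on a translation of statements into separators of the split graph. Some pairs need no test:

- The empty set separates two starred vertices, each pair $\{x,x^*\}$, and each pair containing a non-free vertex of $T$.
- The pairs in step 2 of Definition 5.2 are adjacent.

For every other pair we use the table below. Here $U=V\setminus T$, and $W$ ranges over the subsets of $U$ that avoid the pair. When $x,y\in T$, the last row is used in both orders.

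| Pair | Statement |
|---|---|
| $y,y'\in U$ | $y\perp y'\mid W\cup T$ in $D_T$ |
| $x^*\in T^*$, $y\in V-x$ | $x\perp y\mid W\cup(T-x-y)$ in $D_{T-y}$ |
| $x\in T$, $y\in V-x$ | $\mathrm{Inv}_{T-x-y,\;T-y}\big(y\mid W\cup(T-y)\big)$ |

**Lemma 5.5.** Let $\mathcal I$ be top-closed. If a listed statement holds in $D$, then $W\cup T^*$, with the pair removed, separates the pair in $\mathrm{Split}(D)$. If the pair is separable in $\mathrm{Split}(D)$, then one of its listed statements holds.

## 6 Learning from Combined Experiments

As in [1], we assume h-faithfulness: the independence and invariance tests return exactly the statements of the true graph $D$.

### 6.1 Learning Objective

By Theorem 4.4, the skeleton of $\mathrm{MAG}(G_I(D))$ depends only on the class of $D$.

**Definition 6.1** (Essential tuple). A mark of $\mathrm{MAG}(G_I(D))$ is *identifiable* if it occurs in $\mathrm{MAG}(G_I(D'))$ for every $D'\sim_{\mathcal I}D$. The *essential tuple* consists of these MAGs, for $I\in\mathcal I$, with all other marks replaced by circles.

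Edges at $F$ nodes always point away from them. The part on $V$ is $\mathrm{MAG}(D_I)$, as in [1]. Thus the marks between observed variables are exactly those that a complete version of their algorithm would have to find.

### 6.2 The Learning Algorithm

We need a subroutine on a PAG $\Pi$ and a vertex set $B$. Start with the set $A$ of all vertices. Remove a vertex $z\in A\setminus B$ whenever both of the following hold:

- $\Pi$ has no edge $z\to c$ with $c\in A$;
- the neighbors $c\in A$ whose edge to $z$ has a circle at $z$ are pairwise adjacent.

Call the final set $\mathrm{Core}(\Pi,B)$.

**Algorithm 1** (for top-closed families).

- **Phase I: Skeleton.** Use Lemma 5.5 to find the inseparable pairs of $\mathrm{Split}(D)$ and a separator for every other pair.
- **Phase II: PAG.** Attach two new leaves, called *pads*, to each vertex of $T\cup T^*$. Record $\{x^*\}$ as the separator between a pad of $x^*$ and any non-pad other than $x^*$. Record $\emptyset$ for all other new nonadjacent pairs. Apply the FCI rules to obtain $\Pi$.
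- **Phase III: Marks.** Take a member of $\Pi$, delete the pads, and merge each $x^*$ with $x$ to get $D^0$. For each $I$, output the skeleton of $\mathrm{MAG}(G_I(D^0))$ with edges directed out of the $F$ nodes. For adjacent $a,b\in V$, set the mark at $a$ as follows.
  1. If $b\in I$, put an arrowhead and stop.
  2. Let $B$ be the least set that contains $b$ and contains $x\in T\setminus I$ whenever $x^*\rightsquigarrow b'$ for some $b'\in B$. Put $\hat a=a^*$ if $a\in T$, and $\hat a=a$ otherwise.
  3. Put a tail if $\hat a\in\mathrm{Core}(\Pi,B)$. Put an arrowhead if $\hat a\not\rightsquigarrow b'$ for all $b'\in B$. Otherwise put a circle.

**Theorem 6.2.** Assume h-faithfulness.

(a) If $\mathcal I$ is top-closed, Algorithm 1 returns the essential tuple. Phases II and III take time polynomial in $|V|$ and $|\mathcal I|$.

(b) For every $\mathcal I$, after a search for separators, the essential tuple can be computed in polynomial time with $O(|\mathcal I||V|^2)$ queries to an NP oracle.

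### 6.3 The Complexity of Completeness

Fix $\mathcal I$. The problem $\mathrm{Mark}(\mathcal I)$ takes an ADMG $D$ on some $V\supseteq T$, a target $I$ and a mark of $\mathrm{MAG}(D_I)$, and asks whether the mark is identifiable. Given $D$, test results and separators are computable in polynomial time. The problem therefore isolates the cost of orientation.

**Theorem 6.3.** $\mathrm{Mark}(\mathcal I)$ is coNP-complete, both for tails and for arrowheads, if either of the following holds.

(H1) $T\notin\mathcal I$.

(H2) Four variables belong to exactly the same targets, and to some but not all targets.

Condition (H1) covers $\{\{x\},\{y\}\}$ with or without observational data. Condition (H2) covers observational data together with one experiment on four variables.

Call $\mathcal I$ *convex* if $I\subseteq L\subseteq J$ and $I,J\in\mathcal I$ imply $L\in\mathcal I$. All families closed under subsets are convex, as are all families of pairwise incomparable targets.

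**Corollary 6.4** (Dichotomy). For convex $\mathcal I$, the problem $\mathrm{Mark}(\mathcal I)$ is in P if $T\in\mathcal I$, and is coNP-complete otherwise.

*Proof.* A convex family containing $T$ is top-closed, and Phase I takes polynomial time when $D$ is given. Apply Theorems 6.2(a) and 6.3. ∎

## 7 Conclusion

We corrected the characterization of $\mathcal I$-Markov equivalence under hard interventions (Theorem 4.4) and determined when the split graph represents the class (Theorem 5.3). In that case all identifiable marks can be oriented efficiently (Theorem 6.2). Without the experiment that manipulates all targeted variables together, the same task is coNP-hard (Theorem 6.3). The choice of experiments thus affects the cost of extracting causal information as well as its amount.

## Appendix A Proofs

### A.1 Lemmas on Open Walks

Fix an ADMG $G$, a set $W$ and a vertex $y\notin W$. Elements of $W$ outside $G$ are ignored. A $W$-open walk from $y$ to $x$ *reaches* $x$ if it stays open when a new edge into $x$ is appended. That is, either it ends with an arrowhead at $x$ and $x\in W$, or it does not and $x\notin W$.

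Let $R_G(y\mid W)$ be the set of reached vertices. It contains $y$. Conditioned roots lie on no open walk, so
$$\mathrm{Inv}_{IJ}(y\mid W)\iff R_{D-I}(y\mid W)\cap J=\emptyset\ \text{ and }\ R_{D-J}(y\mid W)\cap I=\emptyset.\tag{1}$$

**Lemma A.1.** Write $R=R_G(y\mid W)$.

(a) Every vertex of a reaching walk lies in $R$, and $R\subseteq\mathrm{An}(W\cup\{y\})$.

(b) If $x\in R$, $x\leftrightarrow z$ and $z\in\mathrm{An}(W\cup\{y\})$, then $z\in R$.

(c) Let $x\in R$, and let $A=\mathrm{An}(A)$ contain $x$ but no child of $x$. Then $R_G(x\mid (W\cap A)-x)\subseteq R$.

*Proof.* (a) Suppose a prefix ending at $z$ does not reach $z$. Then it ends with an arrowhead and $z\notin W$. The walk continues along directed edges until it meets $W$, and going there and back reaches $z$. For the second claim, read backwards a walk reaching a vertex outside $W\cup\{y\}$. It starts with a tail and follows directed edges to a collider or to $y$.

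(b) If $z\in\mathrm{An}(W)$, extend a walk reaching $x$ by $x\leftrightarrow z$. Then follow a shortest directed path to $W$ and return along it. Otherwise a directed path from $z$ to $y$ avoids $W$, and its reverse reaches $z$.

(c) By (a), a walk from $x$ that reaches $z\neq x$ given $(W\cap A)-x$ stays in $A$. Its part after the last visit to $x$ begins with an arrowhead at $x$ and reaches $z$ given $W$. Append this part to a walk from $y$ reaching $x$. ∎

**Lemma A.2.** Suppose $\mathrm{Inv}_{IJ}(y\mid W)$ holds. Then $R_G(y\mid W)$ is the same set $R$ for $G=D-I,\ D-J,\ D_I,\ D_J$. This set is disjoint from $I\cup J$ and from $N_{IJ}(D)$.

*Proof.* By (1) and Lemma A.1(a), reaching walks in $D-I$ and in $D-J$ avoid $I\cup J$. So these two graphs have the same reaching walks.

Suppose a reaching walk in $D_I$ meets $I$, first at $x$. It has a tail at $x$, so $x\notin W$ and hence $x\notin J$. The prefix before $x$ is a reaching walk in $D-I$, so it avoids $J$. Thus $x$ is reached in $D-J$, contrary to (1). The case of $D_J$ is symmetric.

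Finally, let $x\in R$. Apply Lemma A.1(c) in $D-L$ with $A=\mathrm{An}_D(x)\setminus L$, for $L=I,J$. By (1), this gives $\mathrm{Inv}_{IJ}(x\mid W')$ for $W'=((W\cap\mathrm{An}_D(x))-x)\cup(I\cap J)$. So $x\notin N_{IJ}(D)$. ∎

**Lemma A.3.** The following operations preserve the separations of an ADMG.

(a) Adding $a\leftrightarrow b$ when $a\leftrightarrow h\leftrightarrow b$ and $h\to b$ are present.

(b) Reversing $a\to b$ when $\mathrm{Pa}(b)=\mathrm{Pa}(a)\cup\{a\}$ and $a,b$ have the same spouses.

*Proof.* (a) On a $W$-open walk, replace the new edge by $a\leftrightarrow h\leftrightarrow b$ if $h\in W$, and by $a\leftrightarrow h\to b$ otherwise.

(b) Consider a maximal stretch of a $W$-open walk inside $\{a,b\}$. Call an end of the stretch *upper* if the adjoining edge has an arrowhead there. Such an edge can be reattached to either $a$ or $b$ without changing its other mark. Call the remaining ends *lower*. A lower end is at a vertex outside $W$.

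Two upper ends can be joined openly exactly when $W$ meets $\{a,b\}$. An upper end can always be reattached to the vertex of a lower end. Two lower ends can always be joined, trivially or by the edge between $a$ and $b$. None of this depends on the direction of that edge. ∎

### A.2 Proof for Proposition 3.3

Equal statements impose equal constraints. Conversely, suppose a statement holds in $D'$ and fails in $D$. We find a tuple that is $\mathcal I$-Markov to $D$ but not to $D'$.

Take a linear Gaussian model on $D$, with one latent variable per bidirected edge. An intervention replaces each targeted equation by an independent standard Gaussian. Condition 1 of Definition 3.2 is then the global Markov property.

For condition 2, suppose $\mathrm{Inv}_{IJ}(y\mid W)$ holds for all $y\in Y$. Lemma A.2 gives $F\perp Y\mid W$ in $D_{I,J}$. Regard $F$ as a random switch that turns on the intervention on $J\setminus I$. The global Markov property gives $P_I(Y\mid W)=P_{I\cup J}(Y\mid W)$, and the same holds for $J$. So every such tuple is $\mathcal I$-Markov to $D$.

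Every DAG has a faithful linear Gaussian model [2]. If the failing statement is a separation of $D_I$, choose the parameters so that $P_I$ is faithful to $D_I$.

If it is $\mathrm{Inv}_{IJ}(y\mid W)$, then by (1) and symmetry some $x\in J\setminus I$ is reached in $D_I$. Give $x$ a new parent $x^\circ$, and choose parameters faithful to $D_I$ with this parent added. The regression of $y$ on $W$ and $x^\circ$ in experiment $I$ has a nonzero coefficient on $x^\circ$. Now fix the value of $x^\circ$, making it an intercept in the equation of $x$. The conditional $P_I(y\mid W)$ varies with this intercept, whereas $P_J$ does not. Some value therefore violates the invariance. ∎

### A.3 Proof for Proposition 4.3

If some $\mathrm{Inv}_{IJ}(y\mid W)$ holds, let $R$ be as in Lemma A.2. By Lemma A.1(a) and (b), each step preserves $B\subseteq R$. So $B$ never meets $I\cup J$.

Conversely, suppose the process stops with $B$ disjoint from $I\cup J$. Put $W=(B\cup\mathrm{Pa}(B)\cup(I\cap J))-y$. A reaching walk in $D-I$ lies in $\mathrm{An}_{D-I}(B)$ by Lemma A.1(a). This set contains no child of $y$, because $B\subseteq\mathrm{An}_D(y)$.

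Follow the walk from its last visit to $y$. It leaves $y$, and any later vertex of $B$, by an edge with an arrowhead at that vertex. It cannot move along a directed edge to a parent, because the parent is in $W$ and could be neither passed nor reached. So it moves to a spouse, which lies in $B$ by the stopping rule. Hence $R_{D-I}(y\mid W)\subseteq B$. The same holds for $D-J$, and (1) gives the invariance. ∎

### A.4 Proof for Theorem 4.4

The separations of $D_I$ are those of $G_I(D)$ in which all $F$ nodes are conditioned on.

Let $y,W$ be as in Definition 3.1, and let $L\in\{I,J\}$. In $G_L(D)$, the set $W\cup L$ together with the other $F$ nodes separates $F_{IJ}$ from $y$ exactly when
$$R_{D-L}(y\mid W)\cap N_{IJ}(D)=\emptyset.\tag{2}$$
Condition (2) for both values of $L$ is equivalent to $\mathrm{Inv}_{IJ}(y\mid W)$. One direction follows from (1) and $I\triangle J\subseteq N_{IJ}(D)$, and the other is Lemma A.2. So the separations of the closed augmented graphs determine all statements. With Proposition 3.3, this proves sufficiency.

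Now let $D\sim_{\mathcal I}D'$. Their statements agree, so their sets $N_{IJ}$ agree. We apply the common separator test to $G_I(D)$ and $G_I(D')$.

- A pair in $V$ is inseparable in both, or it has a separator in both $D_I$ and $D'_I$, to which we add all $F$ nodes.
- The empty set separates two $F$ nodes. It also separates $F_{IJ}$ from any vertex of $I\cap J$.
- The vertices of $N_{IJ}$ are adjacent to $F_{IJ}$ in both graphs.
- Every remaining $y$ has an invariance that holds in $D$ and $D'$, and (2) gives a common separator from $F_{IJ}$.

The running time follows from Proposition 4.3 and Fact 2.1(b). ∎

### A.5 Proof for Lemma 5.5

All targets in the table belong to $\mathcal I$, by top-closedness. In the last row, (1) shows that the statement fails exactly when $D-(T-x-y)$ has an open walk from $y$ that ends with an arrowhead at $x$.

Let $Z$ be $W\cup T^*$ with the pair removed. Suppose a $Z$-open walk joins the pair in $\mathrm{Split}(D)$, and shorten it so that its ends do not recur. Conditioned roots and unconditioned childless vertices cannot be inner vertices, so all inner vertices are in $U$. The walk uses no edge from step 2 of Definition 5.2. Erasing the stars gives a walk that refutes the listed statement. This proves the first claim.

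Now suppose the pair is separable. Let $W$ consist of its ancestors in $\mathrm{Split}(D)$ that lie in $U$, the pair excluded. Then $Z$ separates the pair, by Fact 2.1(a) and because we have added only roots. If we are in the last row with $y\in T$, name the two vertices so that $y\notin\mathrm{An}_D(x)$.

Suppose the statement fails. Take a refuting walk whose ends do not recur. In the last row we may cut at the first visit to $x$, because $x$ is conditioned on and is therefore entered by an arrowhead. The inner vertices lie in $U$. So the walk lifts to a $Z$-open walk between the pair, unless $y\in T$ and the walk has a tail at $y$.

In that exceptional case, $y$ is an ancestor in $D$ of a vertex of $W$ or, in the last row, of $x$. But $W\subseteq\mathrm{An}_D(y)$ in the second row, and $W\subseteq\mathrm{An}_D(\{x,y\})$ in the last. This contradicts acyclicity or our naming. So the walk lifts, contradicting that $Z$ is a separator. ∎

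### A.6 Proofs for Theorem 5.3 and Corollary 5.4

**(a)** Fix $I,J\in\mathcal I$. Add an isolated vertex $F$ to the two split graphs, and call the results $G$ and $G'$. They are Markov equivalent. Add to both the *new edges* $x\to x^*$ for $x\in T\setminus I$, and $F\to x^*$ for $x\in J\setminus I$.

Marginalizing $T$ and renaming each $x^*$ as $x$ gives $D_{I,J}$ and $D'_{I,J}$. Indeed, a vertex of $I$ is childless and disappears with its edges, while every other $x\in T$ passes its edges to its only child $x^*$. Marginalization preserves separations among the remaining vertices [8]. By Proposition 3.3, it suffices to show that the new edges preserve Markov equivalence.

Cut a $W$-open walk in the first enlarged graph at the new edges. The pieces are open walks in $G$. Keep the trivial pieces. An end of a nontrivial piece is an end of the whole walk, the tail of a new edge, or a vertex of $T^*$ at which the piece has a tail. In each case it is outside $W$. Replace each nontrivial piece as follows.

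- If its ends differ, use a $W$-open walk of $G'$ with the same ends.
- If its ends coincide outside $T^*$, use the trivial walk.
- If both ends are $x^*$, then the root $x^*$ is an ancestor of $W$ in $G$, and hence in $G'$. Use a shortest directed path to $W$ in $G'$, followed by its reverse.

No junction of a replaced piece becomes a collider, so the new walk is open. The reverse direction is symmetric.

**(b)** Equivalent graphs have the same statements. By Lemma 5.5, their split graphs pass the common separator test.

**(c)** Let $S$ be free, with $|S|\le2$ and $T\setminus S\notin\mathcal I$. Extend $S$ by new variables to a pair $\{a,b\}$. Let $D$ have the edges $a\leftrightarrow h\leftrightarrow b$ and $h\to b$ for every $h\in T\setminus S$. Let $D'$ have $a\leftrightarrow b$ in addition.

Each target either meets $S$, which removes the additional edge, or omits some $h$, which makes that edge redundant by Lemma A.3(a). So $D\sim_{\mathcal I}D'$ by Proposition 3.3. The vertices $a,b$ are adjacent in $\mathrm{Split}(D')$. In $\mathrm{Split}(D)$ they are separated by $\emptyset$, since all neighbors of $a$ are childless spouses other than $b$. ∎

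For the corollary, a family containing all the stated sets is top-closed and has the same split graphs as $2^T$. Parts (a) and (b) then apply. If some such $T\setminus S$ is missing, the two graphs above are $\mathcal I$-Markov equivalent whether or not $S$ is free. The target $T\setminus S$ distinguishes them. ∎

### A.7 Proof for Theorem 6.2

We first justify the subroutine, which is an auxiliary tool. It adapts sink elimination [23] to PAGs; see [12] for sufficient criteria for the same ancestor query. We use the following result.

**Fact A.4** ([21, Lemma 1]). Changing $u\to v$ to $u\leftrightarrow v$ in a MAG gives a Markov equivalent MAG if:

- (t1) there is no other directed path from $u$ to $v$;
- (t2) each parent of $u$ is a parent of $v$, and each spouse of $u$ is a parent or spouse of $v$;
- (t3) no path ending in $u,v$ discriminates $u$.

**Lemma A.5.** Let $<$ be a total order on the vertices of a PAG $\Pi$ such that:

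- (O1) $u<v$ whenever $u\to v$ is in $\Pi$;
- (O2) for each $u$, the neighbors $c<u$ whose edge to $u$ has a circle at $u$ are pairwise adjacent.

Then $<$ is a topological order of some member.

*Proof.* Call a member *tidy* if each of its arrowheads that is a circle in $\Pi$ lies at the later end of its edge. Orient the two-circle edges along $<$. Two earlier neighbors of a vertex along such edges are adjacent by (O2), and their own edge has two circles by transitivity of $\rightsquigarrow$. So Fact 2.2(b) gives a tidy member.

Call an edge $u\to v$ of a tidy member $M$ *bad* if $v<u$. Suppose there is one. Choose a head $v$ of a bad edge such that no proper ancestor of $v$ is the head of a bad edge. Let $u$ be the $<$-last parent of $v$. Then $u\to v$ is bad, and by (O1) its mark at $u$ is a circle in $\Pi$.

We verify (t1)–(t3). Changing the edge then gives a tidy member with fewer bad edges, and induction finishes the proof.

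*(t1).* On another directed path from $u$ to $v$, no edge before the last is bad. That path would give a parent of $v$ later than $u$.

*(t2).* We claim:

$(*)$ If $c\neq v$ is adjacent to $u$ but not to $v$, then $u<c$ and $u\to c$ is in $M$.

The triple $c,u,v$ is an unshielded non-collider, and some member has an arrowhead at $u$ on the edge to $v$. So in $\Pi$ the mark at $u$ on the edge to $c$ is not an arrowhead. If it is a tail, use (O1). If it is a circle, use (O2) and tidiness. This proves $(*)$. Hence every parent or spouse of $u$ is adjacent to $v$, and ancestrality gives the marks required by (t2).

*(t3).* Suppose $q_0,\dots,q_m,q_{m+1}=u,v$ is a shortest such discriminating path. Call $q_1,\dots,q_m$ *internal*. They are parents of $v$, so they precede $u$. By $(*)$ and tidiness:

$(**)$ If $q_0$ is adjacent to $u$, then $u\to q_0$, $q_1<u<q_0$, and $q_1\not\rightsquigarrow q_0$.

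We show that each internal $q_i$ is a collider on the path in every member. This is clear if $q_{i-1}$ and $q_{i+1}$ are nonadjacent. If they are adjacent and $m=1$, it follows from $(**)$ and tidiness. So assume they are adjacent and $m\ge2$.

By minimality, every chord of $q_0,\dots,q_{m+1}$ other than $q_0u$ has a tail at an internal vertex. Hence, for some $\epsilon=\pm1$, the vertex $q_{i-\epsilon}$ is internal and is a parent of $t=q_{i+\epsilon}$. Move along the path from $q_{i-\epsilon}$ away from $t$. Let $s$ be the first vertex that is not an internal parent of $t$.

- Suppose $s,t$ are nonadjacent. The subpath from $s$ to $t$ discriminates the collider $q_i$, so $q_i$ lies in no separator of $s,t$. Fact 2.1(a), applied to every member, gives $q_i\not\rightsquigarrow t$.
- Suppose $s,t$ are adjacent. Since $s$ has an edge into a parent of $t$, ancestrality puts an arrowhead at $t$. If $s$ is internal, there is also an arrowhead at $s$. So this chord must be $q_0u$. By $(**)$ we have $t=q_0$ and $i=1$, and again $q_i\not\rightsquigarrow t$.

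Since $q_{i-\epsilon}\rightsquigarrow t$, transitivity also gives $q_i\not\rightsquigarrow q_{i-\epsilon}$. So $q_i$ is a collider in every member.

By Fact 2.1(c) in $M$, a separator of $q_0,v$ contains $q_1,\dots,q_{m+1}$. Therefore, in every member, $q_i$ is a non-collider on $q_0,\dots,q_i,v$ for $1\le i\le m+1$. For $i=m$ this gives $q_m\to v$. For $i=m+1$ it gives $u\to v$ or $u\to q_m$. Thus $u$ is an ancestor of $v$ in every member, contradicting the circle at $u$. ∎

**Lemma A.6.** $\mathrm{Core}(\Pi,B)$ is the set of vertices that belong to $\mathrm{An}(B)$ in every member of $\Pi$.

*Proof.* Let $A$ be the final set. Each $z\in A\setminus B$ has a child in $A$ in every member. Indeed, either $\Pi$ shows such a child, or $z$ is the middle vertex of an unshielded non-collider inside $A$. Following children leads to $B$.

For the converse, list $A$ in a topological order of any member, and then list the removed vertices in reverse order of removal. Conditions (O1) and (O2) hold at removed vertices by the removal rule. They hold at vertices of $A$ because the member has all directed edges of $\Pi$ and no unshielded collider missing from $\Pi$. By Lemma A.5, this is a topological order of some member. In that member no removed vertex is an ancestor of $B$. ∎

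**Proof of (a).** Let $\mathrm{Split}^+(D)$ be the split graph with the pads added as parents. The separators recorded in Phases I and II are valid in it, and no other pair is separable. So $\Pi$ is its PAG. We relate the members of $\Pi$ to the class of $D$ in both directions.

First, let $D'\sim_{\mathcal I}D$. The algorithm records the same information for $D'$, so $\mathrm{MAG}(\mathrm{Split}^+(D'))$ is a member of $\Pi$.

Second, let $M$ be any member, and let $M^-$ be $M$ without the pads. The unshielded triples containing pads force all pad edges into $T\cup T^*$. They also force every other edge at $x^*$ to point out of $x^*$, and every edge at $x\in T$ to point into $x$. Pads are leaves and are not descendants of other vertices. Hence $M^-$ is Markov equivalent to $\mathrm{Split}(D)$. In $M^-$, the vertices of $T^*$ are roots and those of $T$ are childless. In particular, each $x^*$ has the same descendants in $M^-$ as in $\mathrm{Split}(D)$.

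Merge each $x^*$ with $x$ in $M^-$ to obtain $D^M$. A directed cycle of $D^M$ would break into directed paths from $T^*$ to $T$. Paths with the same ends exist in $\mathrm{Split}(D)$, and they would give a directed cycle in $D$. So $D^M$ is an ADMG. In $M^-$, non-free vertices of $T$ are isolated and the pairs of step 2 of Definition 5.2 are spouses. Thus $\mathrm{Split}(D^M)=M^-$, and $D^M\sim_{\mathcal I}D$ by Theorem 5.3(a).

It follows that $D^0\sim_{\mathcal I}D$, so the output skeletons are correct. It also follows that the ancestor relations among non-pads in members of $\Pi$ are exactly those of the graphs $\mathrm{Split}(D')$ with $D'\sim_{\mathcal I}D$.

For such a graph $D'$, the mark at $a$ is a tail exactly when $a\in\mathrm{An}_{D'_I}(b)$. This never happens if $b\in I$. Otherwise, cut a directed path of $D'_I$ at its vertices in $T\setminus I$. Since the descendants of starred vertices are the same throughout the class,
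$$a\in\mathrm{An}_{D'_I}(b)\iff\hat a\in\mathrm{An}_{\mathrm{Split}(D')}(B).$$
By Lemma A.6 and Fact 2.2(c), Phase III outputs exactly the identifiable marks. Every step of Phases II and III takes polynomial time.

**Proof of (b).** Search for a separator of each pair in each $D_I$, and for an invariance for each $I,J,y$. As in Section A.4, this gives the inseparable pairs of each $G_I(D)$ and a separator for every other pair.

By Theorem 4.4 and the common separator test, a candidate $D'$ is in the class exactly when its closed augmented graphs fit these records. This can be checked in polynomial time. For each endpoint of an edge within $V$, two NP queries decide whether a tail and an arrowhead occur in the class. ∎

### A.8 Proof for Theorem 6.3

An equivalent graph with a different mark is a certificate that can be checked by Theorem 4.4. So the problem is in coNP.

Graph 3-colorability is NP-complete [24], and it remains so when a proper 4-coloring is supplied. To see this, replace every edge $uv$ by three new vertices $r,s,t$ and the edges $ur,us,rs,rt,st,tv$. A 3-coloring must give $t$ the color of $u$, so 3-colorability is unchanged. Coloring the old vertices $0$, and $r,s,t$ with $1,2,3$, is proper.

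**Construction.** Let $\Gamma$ be a graph with a proper coloring $\chi$ into $\{0,1,2,3\}$. The graph $D$ has vertices $z_1,z_2,c_0,c_1,c_2,c_3,g$, a set $H$, and two vertices $a_v,b_v$ for each vertex $v$ of $\Gamma$. Its edges are:

- $z_j\to c_i$ for all $i,j$, and $c_i\to c_j$ for $i<j$;
- $c_i\to b_v$ for $i\ge1$ and all $v$;
- $b_v\to g\to a_v$ and $b_v\leftrightarrow a_v$ for all $v$;
- the *color edges* $c_{\chi(v)}\leftrightarrow a_v$;
- $a_u\leftrightarrow a_v$ whenever $u\ne v$ are nonadjacent in $\Gamma$;
- $c_i\leftrightarrow h\leftrightarrow a_v$ and $h\to a_v$ for all $h\in H$ and all $i,v$.

Under (H1), let $I_0$ be an inclusion-maximal target and put $H=I_0$. Choose $g\in T\setminus I_0$ and a target $I_1$ containing $g$.

Under (H2), let $c_0,\dots,c_3$ be the four variables and put $H=\emptyset$. Choose a target $I_0$ avoiding them and a target $I_1$ containing them.

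In both cases the other named vertices are new, and the unused variables of $T$ are isolated. We ask about the marks of $c_0\to c_1$ in $\mathrm{MAG}(D_{I_0})$.

**Lemma A.7.** If $\Gamma$ is 3-colorable, some $D'\sim_{\mathcal I}D$ contains $c_1\to c_0$.

*Proof.* Build $D'$ from a proper coloring into $\{0,2,3\}$, and reverse $c_0\to c_1$. By Proposition 3.3 it suffices to compare $D_{I,J}$ and $D'_{I,J}$ for all targets $I,J$.

*Case 1: (H1) and $I\ne I_0$.* By maximality of $I_0$, some $h\in H$ is outside $I$. Lemma A.3(a) lets us delete all color edges from both graphs. The results are Markov equivalent by Lemma A.3(b).

*Case 2: (H2) and $I$ contains the $c_i$.* The two graphs are identical.

*Case 3: $I$ contains $H$ and no other named vertex.* This covers all remaining targets. The root $F$ points to all of the $c_i$ or to none, and to no $a_v$ or $b_v$. Let $Q$ consist of all vertices other than the $a_v$. In both graphs $Q$ is closed under ancestors and contains no bidirected edge. We apply the common separator test.

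The two DAGs induced on $Q$ are Markov equivalent by Lemma A.3(b). This settles the pairs inside $Q$.

For any other pair, condition on $Q$ with the pair removed, and consider an open walk whose ends do not recur. The $a_v$ are childless and unconditioned, so all inner vertices are colliders in $Q$. There is at most one, since $Q$ contains no bidirected edge.

If $uv$ is an edge of $\Gamma$, then $a_u,a_v$ are nonadjacent and have no common spouse in $Q$. So $Q$ separates them in both graphs. If $uv$ is not an edge, they are adjacent in both.

For $q\in Q$, the set $Q-q$ separates $q$ from $a_v$ unless $q$ is a parent of $a_v$, a spouse of $a_v$, or a parent of such a spouse in $Q$. In both graphs these exceptional vertices are
$$\{g,\ b_v,\ c_0,\ c_1,\ c_2,\ c_3,\ z_1,\ z_2\}\cup H,$$
together with $F$ if it points to the $c_i$. Here $c_1,c_2,c_3$ occur as parents of $b_v$. The vertex $c_0$ occurs because it is the color vertex joined to $a_v$ or a parent of that vertex. For $D'$ this uses that color $1$ is absent.

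Both spouses of $a_v$ in $Q$ are ancestors of $a_v$ through $g$. So every exceptional vertex has an inducing path to $a_v$ in both graphs, and the test is passed. ∎

**Lemma A.8.** If some $D''\sim_{\mathcal I}D$ lacks the edge $c_0\to c_1$, then $\Gamma$ is 3-colorable.

*Proof.* For every target $I$, the graphs $D''_I$ and $D_I$ are Markov equivalent. The analysis of $D$ in Case 3 does not use 3-colorability, and we apply it to $D_{I_0}$ with $F$ omitted.

We first restrict the children of $c_0$ in $D''_{I_0}$. A child is inseparable from $c_0$, so it is one of $z_1,z_2,c_1,c_2,c_3$ or some $a_v$. By assumption it is not $c_1$.

Any other vertex connected to $c_0$ given $\emptyset$ is also connected to that child. In $D_{I_0}$, both $z_1$ and $z_2$ are connected to $c_0$, while $z_1\perp z_2$. So neither is a child.

An edge $c_0\to a_v$ would also be present in $D''_{I_1}$. Under (H1) this is impossible: in $D_{I_1}$ the root $z_1$ is connected to $c_0$ but not to $a_v$, because $g\in I_1$. Under (H2) it is impossible because $c_0$ is isolated in $D_{I_1}$. Hence the only possible children are $c_2$ and $c_3$.

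Each $a_v$ is inseparable from $c_0$. So $D''_{I_0}$ has a $(Q-c_0)$-open walk from $a_v$ that visits $c_0$ only at its end. Either this walk ends with an arrowhead at $c_0$, or its previous vertex is $c_2$ or $c_3$ and is a collider. In both cases there is a $Q$-open walk from $a_v$ that ends with an arrowhead at some $c_i$ with $i\in\{0,2,3\}$. Give $v$ such a color $i$.

If adjacent vertices $u,v$ of $\Gamma$ received the same color, their two walks would join at a collider in $Q$. This would connect $a_u$ and $a_v$ given $Q$, whereas $Q$ separates them in $D_{I_0}$. So the coloring is proper. ∎

If $\Gamma$ is 3-colorable, neither mark of $c_0\to c_1$ is identifiable, by Lemma A.7. Otherwise every graph in the class contains this edge, by Lemma A.8, and both marks are identifiable. The construction takes polynomial time, which proves the theorem. ∎

## Appendix B Limitations and Future Work

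**Limitations:** As in [1], equivalence refers to conditional independences and invariances of conditional distributions. Other equality or inequality constraints may distinguish further graphs. We assume exact tests, and the search for separators can take exponential time, as it can in FCI.

**Future Work:** Our results leave open the complexity for families that contain $T$ but are neither top-closed nor covered by (H2). All such families are non-convex. The smallest is $\{\emptyset,\{x,y\}\}$.
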